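\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newcommand{\B}{\mathcal{B}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\xbar}{\bar{x}}
\newcommand{\pbar}{\bar{p}}
\newcommand{\zbar}{\bar{z}}
\newcommand{\xhat}{\hat{x}}
\newcommand{\pair}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dom}{dom}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\title{A Short Convergence Proof for the Chambolle-Pock Algorithm\\
in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Hohage and Homann extended the primal-dual algorithm of Chambolle and Pock to
Banach spaces. They proved that the iterates are bounded, that the ergodic gap
is $O(1/N)$, and that the iterates converge in finite dimensions. We give a
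simpler proof of this theorem. Once the dual iterate is shifted by means of the
duality mapping, the ordinary Bregman distance to a solution is nonincreasing,
so no coupling or momentum terms have to be carried through the iteration. The
argument works under a weaker step size condition and gives a smaller constant.
We also derive the rates of the two accelerated variants.
\end{abstract}

\section{Introduction}

Consider a bounded linear operator $T:X\to Y$ between real Banach spaces and
proper, convex, lower semicontinuous (l.s.c.) functions $f$ on $X$ and $g$ on
$Y$. This note concerns the problem
\[
\min_{x\in X}\; f(x)+g(Tx) \qquad \mathbf{(P)}
\]
in its saddle-point form
\[
\min_{x\in X}\,\max_{p\in Y^*}\; L(x,p),\qquad
L(x,p):=f(x)+\pair{Tx}{p}-g^*(p), \qquad \mathbf{(S)}
\]
where $g^*$ is the conjugate of $g$. Tikhonov regularization of a linear inverse
problem is a typical instance.

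In Hilbert spaces $\mathbf{(S)}$ can be solved by the method of Chambolle and
Pock \cite{CP11}. Hohage and Homann \cite{HH} carried it over to Banach spaces
by putting duality mappings into the resolvents (Algorithm~\ref{alg} below).
Their main result \cite[Theorem~3]{HH} bounds the iterates $(x_k,p_k)$ and the
gap at their averages, and gives convergence in finite dimensions. Two further
results \cite[Theorems~5 and~6]{HH} give rates under strong convexity.

We know two ways of proving such statements. The first is that of
\cite{CP11,HH}, also used for the accelerated methods in \cite{DL}. It sums an
energy containing two consecutive primal iterates and a bilinear term, and then
estimates the term left over at the end of the sum. The second, the simplest
known to us, goes back to He and Yuan \cite{HY}; see \cite{CP16,JV,LY,V}. It
regards the algorithm as a proximal point method for a kernel which contains
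$-\pair{Tx}{p}$. This gives an $O(1/N)$ rate in a few lines, but for the
staggered pairs $(x_k,p_{k+1})$ and in a distance which couples the two
variables. To reach the theorem of \cite{HH} from there, one has to estimate a
half step at each end of the iteration and remove the coupling. Acceleration
needs a further argument, since the kernel then changes from step to step.

Our proof leaves the distance alone and moves the dual iterate instead. With the
dual step size $\sigma$ and the duality mapping $J_{Y^*}$ we define $\pi_k$ by
\[
J_{Y^*}\pi_k=J_{Y^*}p_k+\sigma\,T(x_k-x_{k-1}),\qquad \pi_0=p_0 .
\]
This absorbs the extrapolation step. What remains is a single inequality,
\eqref{eq:key} below, for the ordinary Bregman distance to $(x_k,\pi_k)$. It
starts at the given initial point, telescopes without remainder, and is valid in
the same form for the accelerated step sizes.

The ingredients have precedents. In Euclidean space the shifted variable is used
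for linear programming by Pham and Tran \cite[Section~2.2]{PT}, and in Hilbert
space the shifted iteration is a block-decomposition step of the kind studied by
Monteiro and Svaiter \cite{MS}. Relations \eqref{eq:incl} and \eqref{eq:err}
below define the hybrid Bregman proximal point method of Solodov and Svaiter
\cite{SS}, and the passage from them to \eqref{eq:key} is their four-point
argument. Our contribution is to observe that the algorithm of \cite{HH}
satisfies these relations when the shift is made through $J_{Y^*}$, and to
obtain the theorem of \cite{HH}, constants included, from this observation.

Section~\ref{sec:prelim} fixes the notation and proves the one lemma we need.
Section~\ref{sec:conv} contains the main theorem, followed by the two rate
results. No result of \cite{HH} or \cite{CP11} is used.

\section{Preliminaries}\label{sec:prelim}

As in \cite{HH}, the spaces $X$ and $Y^*$ are reflexive, smooth and 2-convex,
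and $\mathbf{(S)}$ is assumed to have a solution. Points of $Z:=X\times Y^*$ are
written $z=(x,p)$, $z'=(x',p')$, and so on.

\paragraph*{Duality mappings and resolvents}
For $V\in\{X,Y^*\}$ the duality mapping $J_V:V\to V^*$ is the G\^ateaux
derivative of $\frac12\|\cdot\|^2$. If $h$ is proper, convex and l.s.c., then
$(\partial h+J_V)^{-1}$ is single-valued and defined on all of $V^*$
\cite[Proposition~1]{R}. In particular $J_V$ is bijective. By 2-convexity
\cite{XR} there is a constant $C_V>0$ such that
\[
\B_V(u,v):=\tfrac12\|u\|^2-\tfrac12\|v\|^2-\pair{J_Vv}{u-v}
\;\ge\;\tfrac{C_V}{2}\|u-v\|^2 ,\qquad u,v\in V.
\]

\paragraph*{Primal-dual gap}
For $z\in\Omega:=\dom f\times\dom g^*$ the function
\[
G(z',z):=f(x')+g^*(p')-f(x)-g^*(p)+\pair{Tx'}{p}-\pair{Tx}{p'}
\]
is convex and l.s.c.\ in $z'\in Z$. For $z'\in\Omega$ it equals
$L(x',p)-L(x,p')$, and the partial primal-dual gap
$\mathcal G_{B_1\times B_2}(z')$ is its supremum over
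$z\in(B_1\times B_2)\cap\Omega$. A point $\zbar$ solves $\mathbf{(S)}$ if and
only if $G(\zbar,z)\le0$ for all $z\in\Omega$. In this case $\zbar\in\Omega$,
and $G(z,\zbar)=-G(\zbar,z)\ge0$ on $\Omega$. (With the sign convention of
\cite{HH} this solution is written $(\xbar,-\pbar)$.) Put
$A(z'):=(\partial f(x')+T^*p')\times(\partial g^*(p')-Tx')$. Adding the
subgradient inequalities for $f$ and $g^*$ gives
\begin{equation}\label{eq:sub}
G(z',z)\le\pair{a}{z'-z},\qquad a\in A(z'),\ z\in\Omega .
\end{equation}

\paragraph*{Bregman distance}
Given step sizes $\tau,\sigma>0$, let
\[
\J z:=\Big(\frac{J_Xx}{\tau},\frac{J_{Y^*}p}{\sigma}\Big),\qquad
D(z,z'):=\frac{\B_X(x,x')}{\tau}+\frac{\B_{Y^*}(p,p')}{\sigma},\qquad
\kappa:=\|T\|\sqrt{\frac{\sigma\tau}{C_XC_{Y^*}}}\,.
\]
In the rescaled norms $|x|^2:=\frac{C_X}{2\tau}\|x\|^2$ and
$|p|^2:=\frac{C_{Y^*}}{2\sigma}\|p\|^2$ we have
\begin{equation}\label{eq:norms}
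D(z,z')\ge|x-x'|^2+|p-p'|^2,\qquad |\pair{Tx}{p}|\le2\kappa\,|x|\,|p| .
\end{equation}
The function $z\mapsto D(z,w)-D(z,w')$ is affine with slope $\J w'-\J w$.
Comparing its values at $z$ and $z'$ gives the four-point identity
\begin{equation}\label{eq:four}
\pair{\J w-\J w'}{z'-z}=D(z,w)-D(z,w')-D(z',w)+D(z',w').
\end{equation}

\begin{lemma}\label{lem}
If $\J w=\J z+(0,Td)$ with $d\in X$, then $D(z,w)\le\kappa^2|d|^2$.
\end{lemma}

\begin{proof}
We have $w=(x,\pi)$ for some $\pi\in Y^*$. By \eqref{eq:four} with $w'=z$,
$z'=w$, and by \eqref{eq:norms},
\[
D(z,w)=\pair{Td}{\pi-p}-D(w,z)\le2\kappa|d|\,|\pi-p|-|\pi-p|^2\le\kappa^2|d|^2 .
\qedhere
\]
\end{proof}

\section{Algorithm and convergence results}\label{sec:conv}

\begin{algorithm}[\cite{HH}]\label{alg}
Choose $z_0=(x_0,p_0)\in Z$, put $\xhat_0:=x_0$, and for $k\ge0$ compute
\begin{align*}
p_{k+1}&:=(\sigma_k\,\partial g^*+J_{Y^*})^{-1}(J_{Y^*}p_k+\sigma_kT\xhat_k),\\
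x_{k+1}&:=(\tau_k\,\partial f+J_X)^{-1}(J_Xx_k-\tau_kT^*p_{k+1}),\\
\xhat_{k+1}&:=x_{k+1}+\theta_k(x_{k+1}-x_k).
\end{align*}
\end{algorithm}

Write $z_k:=(x_k,p_k)$, $d_0:=0$ and $d_{k+1}:=x_{k+1}-x_k$. If $\J$ is formed
with $\tau_k$ and $\sigma_k$, the first two lines say that
\begin{equation}\label{eq:alg}
\J z_k-\J z_{k+1}+\big(0,T(\xhat_k-x_{k+1})\big)\in A(z_{k+1}).
\end{equation}
In particular $z_k\in\Omega$ for $k\ge1$.

\begin{theorem}\label{thm:main}
Let $\tau_k=\tau$, $\sigma_k=\sigma$ and $\theta_k=1$, and suppose that
$\kappa<1$.
\begin{itemize}
\item[(i)] The sequence $(z_k)$ is bounded. For every solution $\zbar$ and every
$N$,
\[
D(\zbar,z_N)\le C\,D(\zbar,z_0),\qquad C:=1+\frac{\kappa^2}{(1-\kappa^2/2)^2},
\]
and $C<(1-\kappa^2)^{-1}$ unless $T=0$.
\item[(ii)] The averages $z^N:=\frac1N\sum_{k=1}^Nz_k$ satisfy
\[
\mathcal G_{B_1\times B_2}(z^N)\le\frac1N\sup_{z\in B_1\times B_2}D(z,z_0)
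\]
for all bounded sets $B_1\subset X$, $B_2\subset Y^*$. Each weak cluster point
of $(z^N)$ solves $\mathbf{(S)}$.
\item[(iii)] If $X$ and $Y$ have finite dimension, then $(z_k)$ converges to a
solution of $\mathbf{(S)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Define $w_k=(x_k,\pi_k)$ by $\J w_k=\J z_k+(0,Td_k)$, so that $w_0=z_0$. Since
$\xhat_k-x_{k+1}=d_k-d_{k+1}$, inclusion \eqref{eq:alg} becomes
\begin{equation}\label{eq:incl}
\J w_k-\J w_{k+1}\in A(z_{k+1}).
\end{equation}
Lemma~\ref{lem} and \eqref{eq:norms} give
\begin{equation}\label{eq:err}
D(z_{k+1},w_{k+1})\le\kappa^2|d_{k+1}|^2\le\kappa^2D(z_{k+1},w_k).
\end{equation}
Insert \eqref{eq:incl} into \eqref{eq:sub}, expand by \eqref{eq:four}, and use
\eqref{eq:err}. The result is
\begin{equation}\label{eq:key}
\boxed{\;G(z_{k+1},z)+(1-\kappa^2)\,D(z_{k+1},w_k)\le D(z,w_k)-D(z,w_{k+1}),
\qquad z\in\Omega.\;}
\end{equation}
For a solution $z=\zbar$ the left side is nonnegative, so $D(\zbar,w_k)$ is
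nonincreasing.

\smallskip
(i) Put $\rho^2:=D(\zbar,z_0)$ and $r:=|p_{k+1}-\pbar|$, and substitute
$\J w_{k+1}=\J z_{k+1}+(0,Td_{k+1})$ in \eqref{eq:incl}. Then \eqref{eq:sub} and
\eqref{eq:four} give
\[
D(\zbar,z_{k+1})+D(z_{k+1},w_k)\le D(\zbar,w_k)-\pair{Td_{k+1}}{p_{k+1}-\pbar}
\le\rho^2+|d_{k+1}|^2+\kappa^2r^2 ,
\]
and hence, by \eqref{eq:norms},
\begin{equation}\label{eq:bound}
r^2+|p_{k+1}-\pi_k|^2\le D(\zbar,z_{k+1})+|p_{k+1}-\pi_k|^2\le\rho^2+\kappa^2r^2 .
\end{equation}
It remains to show that $r\le\rho/(1-\kappa^2/2)$, and we may assume $r>\rho$.
Since $|\pi_k-\pbar|\le\rho$, we have $|p_{k+1}-\pi_k|\ge r-\rho$. Thus
$r^2+(r-\rho)^2\le\rho^2+\kappa^2r^2$, which is the required bound. The
comparison of the constants follows from $(1-\kappa^2/2)^2>1-\kappa^2$ for
$\kappa>0$.

\smallskip
(ii) Summing \eqref{eq:key} and using convexity gives $G(z^N,z)\le D(z,z_0)/N$
for all $z\in\Omega$. This proves the gap estimate. As $G(\cdot,z)$ is weakly
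l.s.c., it also gives $G(\tilde z,z)\le0$ at each weak cluster point $\tilde z$.

\smallskip
(iii) Summing \eqref{eq:key} with $z=\zbar$ shows that $D(z_{k+1},w_k)\to0$. By
\eqref{eq:err} and \eqref{eq:norms}, both $z_{k+1}-w_k$ and $z_{k+1}-w_{k+1}$
tend to zero. So along a subsequence the bounded sequences $w_k$, $z_{k+1}$ and
$w_{k+1}$ have a common limit $\tilde z$. In finite dimensions a differentiable
convex function has a continuous gradient, so $D$ is continuous. The right side
of \eqref{eq:key} therefore tends to zero along the subsequence, and lower
semicontinuity gives $G(\tilde z,z)\le0$ for all $z\in\Omega$. Thus $\tilde z$
is a solution. Now $D(\tilde z,w_k)$ is nonincreasing and has a subsequence
tending to zero. Hence $w_k\to\tilde z$, and so $z_k\to\tilde z$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem~3]{HH}. The quantity
$\triangle_k(x,p)$ used there is $D(z,z_k)$, and the hypothesis
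$\sqrt{\sigma\tau}\,\|T\|<\min\{C_X,C_{Y^*}\}$ implies $\kappa<1$. That theorem
asserts a constant strictly below $(1-\kappa^2)^{-1}$, which requires $T\ne0$,
as $N=0$ shows. The proof in \cite{HH} gives the value $(1-\kappa^2)^{-1}$
itself. This value can be read off from \eqref{eq:bound}, and the sentences
after \eqref{eq:bound} are needed only to improve on it. Our proofs of the
estimates in (i) and (ii) also cover $\kappa=1$, where $C=5$.
\end{remark}

\begin{remark}
Identity \eqref{eq:four} explains why the extra terms disappear. The energy
which is summed in \cite{HH} can be rewritten as
\[
D(z,z_k)+\pair{Td_k}{p_k-p}+\frac{\B_X(x_k,x_{k-1})}{\tau}
=D(z,w_k)+\Big[\frac{\B_X(x_k,x_{k-1})}{\tau}-D(z_k,w_k)\Big].
\]
So the bilinear term only expresses a change of base point. The bracket is
independent of $z$ and nonnegative by Lemma~\ref{lem}, and there is no need to
keep it.
\end{remark}

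We turn to the accelerated variants. Following \cite{HH}, we call a function $h$
on $V\in\{X,Y^*\}$ \emph{strongly convex with modulus} $\gamma>0$ if
\[
h(u)\ge h(v)+\pair{\xi}{u-v}+\gamma\,\B_V(u,v),\qquad u,v\in V,\ \xi\in\partial h(v).
\]
If $f$ has modulus $\gamma$, then $\gamma\B_X(x,x')$ may be added to the left
side of \eqref{eq:sub}. If $g^*$ has modulus $\delta$, the same holds for
$\delta\B_{Y^*}(p,p')$.

\begin{theorem}\label{thm:acc}
Let $f$ be strongly convex with modulus $\gamma$, let
$\sigma_0\tau_0\|T\|^2\le C_XC_{Y^*}$, and put
\[
\theta_k:=(1+\gamma\tau_k)^{-1/2},\qquad \tau_{k+1}:=\theta_k\tau_k,\qquad
\sigma_{k+1}:=\sigma_k/\theta_k .
\]
Then $N^2\tau_N^2\to4/\gamma^2$, and for every solution $\zbar$ and every $N$,
\[
\B_X(\xbar,x_N)\le\tau_N^2\left(\frac{\B_X(\xbar,x_0)}{\tau_0^2}
+\frac{\B_{Y^*}(\pbar,p_0)}{\sigma_0\tau_0}\right).
\]
\end{theorem}

\begin{proof}
Let $\J_k$ and $D_k$ be formed with $\tau_k,\sigma_k$. Since $\sigma_k\tau_k$ is
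constant, $\kappa\le1$ in every step. Define $w_k=(x_k,\pi_k)$ by
$\J_kw_k=\J_kz_k+(0,T(\xhat_k-x_k))$. Because $\sigma_{k+1}\theta_k=\sigma_k$,
we also have $\J_kw_{k+1}=\J_kz_{k+1}+(0,Td_{k+1})$. Hence \eqref{eq:incl} and
\eqref{eq:err} hold with $\J_k$ and $D_k$, and \eqref{eq:key} with the
additional term gives
\[
\gamma\B_X(\xbar,x_{k+1})+D_k(\zbar,w_{k+1})\le D_k(\zbar,w_k).
\]
As $\sigma_k(1+\gamma\tau_k)/\tau_k=\sigma_{k+1}/\tau_{k+1}$, this says that
$\sigma_kD_k(\zbar,w_k)$ is nonincreasing. Thus
$(\sigma_N/\tau_N)\B_X(\xbar,x_N)\le\sigma_0D_0(\zbar,z_0)$, which is the stated
bound. Finally, the increments
$\tau_{k+1}^{-1}-\tau_k^{-1}=\gamma/(1+\sqrt{1+\gamma\tau_k})$ are positive and
increasing. So $\tau_k\to0$, the increments tend to $\gamma/2$, and
$N\tau_N\to2/\gamma$.
\end{proof}

\begin{remark}
For large $N$ we get $\tau_N^2\le(4+4\epsilon)/(\gamma N)^2$, which is the bound
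of \cite[Theorem~5]{HH}. The step size condition is printed there as
$\sigma_0\tau_0\|T\|^2\le\min\{C_X,C_{Y^*}\}$, whereas the proof uses
$\sqrt{\sigma_0\tau_0}\,\|T\|\le\min\{C_X,C_{Y^*}\}$. The latter implies our
hypothesis. So does the printed condition if one of the two constants equals
$1$, and we make no claim about it otherwise.
\end{remark}

The last result is \cite[Theorem~6]{HH}, again with $\sqrt{C_XC_{Y^*}}$ in place
of $\min\{C_X,C_{Y^*}\}$. To cover the whole range of $\theta$ we keep a
bilinear term, so this proof is closer to the original than the previous two.

\begin{theorem}\label{thm:lin}
Let $f$ and $g^*$ be strongly convex with moduli $\gamma$ and $\delta$. Choose
$\mu>0$ with $\mu\|T\|\le\sqrt{\gamma\delta\,C_XC_{Y^*}}$, and use the constant
parameters $\tau=\mu/\gamma$, $\sigma=\mu/\delta$ and
$\theta\in[\frac1{1+\mu},1]$. Then, with $\omega:=\frac{1+\theta}{2+\mu}<1$, the
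solution $\zbar$ satisfies
\[
\gamma\B_X(\xbar,x_N)+(1-\omega)\,\delta\B_{Y^*}(\pbar,p_N)
\le\omega^N\big(\gamma\B_X(\xbar,x_0)+\delta\B_{Y^*}(\pbar,p_0)\big).
\]
\end{theorem}

\begin{proof}
We have $\kappa\le1$, $\omega\le\theta$ and $\gamma\B_X+\delta\B_{Y^*}=\mu D$.
Put
\[
\J w_k=\J z_k+(0,\omega Td_k),\qquad
H_k:=D(\zbar,z_k)+\omega\pair{Td_k}{p_k-\pbar}+\omega|d_k|^2 .
\]
By \eqref{eq:four} and Lemma~\ref{lem},
\begin{equation}\label{eq:H}
D(\zbar,w_k)=H_k-\omega|d_k|^2+D(z_k,w_k)\le H_k-\omega(1-\omega)|d_k|^2 .
\end{equation}
Inclusion \eqref{eq:alg} reads
$\J w_k-\J z_{k+1}+\big(0,(\theta-\omega)Td_k-Td_{k+1}\big)\in A(z_{k+1})$. The
strengthened form of \eqref{eq:sub}, together with \eqref{eq:four} and
$D(z_{k+1},w_k)\ge|d_{k+1}|^2$, therefore gives
\[
(1+\mu)D(\zbar,z_{k+1})+\pair{Td_{k+1}}{p_{k+1}-\pbar}+|d_{k+1}|^2
\le D(\zbar,w_k)+(\theta-\omega)\pair{Td_k}{p_{k+1}-\pbar}.
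\]
By \eqref{eq:norms} the last pairing is at most
$\omega|d_k|^2+D(\zbar,z_{k+1})/\omega$. Since
$1+\mu-(\theta-\omega)/\omega=1/\omega$, we obtain
\[
H_{k+1}/\omega\le D(\zbar,w_k)+\omega(\theta-\omega)|d_k|^2\le H_k ,
\]
where the second step uses \eqref{eq:H} and $\theta\le1$. Consequently
\[
D(\zbar,z_N)-\omega|p_N-\pbar|^2\le H_N\le\omega^NH_0=\omega^ND(\zbar,z_0).
\]
Now use $|p_N-\pbar|^2\le\B_{Y^*}(\pbar,p_N)/\sigma$ and multiply by $\mu$.
\end{proof}

\end{document}
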